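# A SHORT PROOF OF KLEINBERG'S THEOREM ON STOCHASTIC MODELING

Claude

*Autonomous unpublished manuscript*

Consider a two-class problem in a finite feature space. Kleinberg showed that $t$ "weak" models, drawn independently from a uniform collection of enrichment degree $d>0$, combine into a model of expected accuracy greater than $1-2/(d^2t)$. He also showed that the expected accuracy is the same on any test sets indiscernible from the training sets. We give a short, self-contained proof of both statements which needs neither his duality theorem nor a quoted probability inequality. Each weak model is assigned a residual vector. These vectors have bounded length and sum to zero, and expanding one square gives the slightly better bound $1-2(1-d^2)/(d^2t)$. A permutation of the weak models carries the result to the test sets.

*Key words and phrases.* Pattern recognition, stochastic discrimination, weak models.

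**1. Introduction.** A classifier assembled from thousands of parts might be expected to fit its training data well and new data badly. In [8], Kleinberg identified ideal conditions under which this does not happen. His classifier averages the scores of randomly chosen subsets of a finite feature space, called weak models. The collection from which they are drawn must be *enriched*, meaning that each member captures the two training classes in different proportions. It must be *uniform*, meaning roughly that it favors no training point over another of the same class. Finally, the test sets must be *indiscernible* from the training sets by means of the collection.

His main result has two halves. Under the first two conditions, expected training accuracy above $1-1/u$ is reached with a number of weak models of order $u/d^2$, where $d$ measures the enrichment ([8], Theorem 1). Under all three, expected training and test accuracies are equal ([8], Theorem 2). Both halves are derived there from a duality theorem, which compares the distribution of the averaged score over points with its distribution over samples of weak models.

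We will prove both halves, under the same hypotheses and for the same classifier, without making this comparison. The idea is to take the first moment of the score across models and the second moment across points. The first is given directly by uniformity. The second is an identity which holds for each weak model separately, whether or not the collection is uniform.

In what follows we first display the argument in a six-point example and relate it to earlier work. We then give the proofs, together with a multiclass version requiring Kleinberg's additional condition of neutrality. We close with a geometric reading of the proof.

**2. A small example.** Let the training sets be $TR_1=\{1,2,3\}$ and $TR_2=\{4,5,6\}$, and let the weak models be $\{2,3,4\}$, $\{1,3,5\}$ and $\{1,2,6\}$. Each captures two thirds of $TR_1$ and one third of $TR_2$, so $d=1/3$. Kleinberg's score is then $3$ for a point inside the weak model and $-3$ for a point outside it. The ideal score would be $1$ on $TR_1$ and $-1$ on $TR_2$. Subtracting the ideal from the actual score leaves the following residuals.

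| Weak model | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\{2,3,4\}$ | −4 | 2 | 2 | 4 | −2 | −2 |
| $\{1,3,5\}$ | 2 | −4 | 2 | −2 | 4 | −2 |
| $\{1,2,6\}$ | 2 | 2 | −4 | −2 | −2 | 4 |

Every column sums to $0$. If each point has weight $1/3$, every row has squared length $16$. Hence the average of $t$ independently chosen rows has expected squared length $16/t$. A point can be misclassified only if its averaged residual is at least $1$ in absolute value, so the expected weight of the misclassified points is at most $16/t$. The general proof consists of these same steps.

Let us place this argument among its predecessors. Stochastic discrimination originates in [7], and the definitions used here are those of [8]. That the residuals have mean zero is known: see Lemmas 3 and 4 of [8] and Ho's exposition [3]. Chen, Huang and Cheng [2] recast the theory in a probability-space framework with weakened uniformity and indiscernibility, and Irle and Kauschke [5] gave another condition for accuracy on test sets. We know these last two papers only from their summaries, and attempt no step-by-step comparison with them.

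The bound on the length of a random average of vectors is Maurey's argument [10], familiar in statistics through Jones [6] and Barron [1]. Random sampling from a convex combination of classifiers also appears in [9] and [11]. We claim none of these devices, only the observation that Kleinberg's theorem reduces to Maurey's argument once the residuals are given the right norm.

The proof in [8] determines the distribution of the score at each point, partitions the training sets into $2^t$ pieces, computes expected densities to obtain duality, and applies Chebyshev's inequality. It then reruns this development for the test sets. A natural shortcut is to fix a point, apply a tail inequality there, and average over points, as in the usual proof of Condorcet's jury theorem (see [12]). That route still draws on uniformity for the distribution of the score at each point.

We remove this step as well. The training bound uses uniformity once, to see that a sum vanishes, and its only tail estimate is the trivial one behind Chebyshev's inequality: a number of absolute value at least $1$ has square at least $1$. The saving is large relative to [8] and more modest relative to the shortcut. Section 4 shows that the resulting proof works even where the duality theorem is false.

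**3. The mathematical argument.** We restate the definitions of [8] in lighter notation. None of its results will be used.

NOTATION. Let $F$ be a finite set. For $S,T\subseteq F$ with $T\neq\emptyset$, put $r(S,T)=|S\cap T|/|T|$, and let $\chi_S$ be the indicator function of $S$. Fix a pair $\mathbf{TR}=\langle TR_1,TR_2\rangle$ of nonempty subsets of $F$ and a nonempty collection $\mathbf N$ of subsets of $F$. The *ratings* of $S\in\mathbf N$ are the numbers $r_j=r_j(S)=r(S,TR_j)$. Grouping together the sets with the same ratings partitions $\mathbf N$ into *cells*. For a cell $\mathbf K$, let $f_{\mathbf K}(q)$ be the fraction of its members which contain the point $q$.

DEFINITION. The collection $\mathbf N$ is $\mathbf{TR}$-*uniform* if, for each cell $\mathbf K$, each $j$ and each $q\in TR_j$, the number $f_{\mathbf K}(q)$ equals the common value of $r_j$ on $\mathbf K$. Its *enrichment degree* is $d=\min_{S\in\mathbf N}|r_1(S)-r_2(S)|$, and it is *enriched* if $d>0$.

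DEFINITION. Let $\mathbf N$ be enriched, and let $S_1,\dots,S_t$ be drawn from it independently, with all members equally likely. Put

$$X(q,S)=2\,\frac{\chi_S(q)-r_2}{r_1-r_2}-1,\qquad Y(q)=\frac1t\sum_{k=1}^tX(q,S_k).$$

The *stochastic model* assigns the points of $M=\{q:Y(q)\ge0\}$ to class 1 and all others to class 2. Its *accuracy* on a pair $\mathbf T=\langle T_1,T_2\rangle$ of nonempty sets is $a(M,\mathbf T)=r(M,T_1)-r(M,T_2)$. The expectation of this accuracy is denoted $e(t,\mathbf T)$.

By a *vector* we mean a real function on the disjoint union of $TR_1$ and $TR_2$. We use the inner product

$$\langle g,h\rangle=\sum_{j=1}^2\frac1{|TR_j|}\sum_{q\in TR_j}g(q)h(q).$$

Let $y$ be the vector equal to $1$ on $TR_1$ and $-1$ on $TR_2$. The *residual* of $S$ is the vector $v_S=X(\cdot,S)-y$, that is,

$$v_S(q)=2\,\frac{\chi_S(q)-r_j}{r_1-r_2}\qquad(q\in TR_j).$$

LEMMA 1. *If $\mathbf N$ has enrichment degree $d>0$, then*

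$$\|v_S\|^2\le2(d^{-2}-1)\quad\text{for every }S\in\mathbf N.\tag{1}$$

*If $\mathbf N$ is also $\mathbf{TR}$-uniform, then*

$$\sum_{S\in\mathbf N}v_S=0.\tag{2}$$

PROOF. Since $S$ contains a fraction $r_j$ of $TR_j$, the average of $(\chi_S-r_j)^2$ over $TR_j$ is $r_j(1-r_j)$. Hence

$$\|v_S\|^2=\frac{4r_1(1-r_1)+4r_2(1-r_2)}{(r_1-r_2)^2}=\frac{2-2(r_1+r_2-1)^2}{(r_1-r_2)^2}-2,$$

which gives (1). For (2), fix $q\in TR_j$ and sum over one cell at a time. On a cell the denominator $r_1-r_2$ is constant, and the numerators $\chi_S(q)-r_j$ sum to $0$ by uniformity. □

Now suppose that $\mathbf N$ is uniform and enriched. The quantity $1-a(M,\mathbf{TR})$ is the misclassified fraction of $TR_1$ plus the misclassified fraction of $TR_2$. At a misclassified point we have $|Y-y|\ge1$. Therefore

$$1-a(M,\mathbf{TR})\le\|Y-y\|^2=\frac1{t^2}\sum_{k,l=1}^t\langle v_{S_k},v_{S_l}\rangle.\tag{3}$$

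A term with $k\ne l$ has expectation $|\mathbf N|^{-2}\|\sum_Sv_S\|^2$, which is $0$ by (2). Each of the other $t$ terms is at most $2(d^{-2}-1)$ by (1). Thus

$$1-e(t,\mathbf{TR})\le 2(d^{-2}-1)/t.$$

Given $u\ge1/2$, the positive integer $t=\lfloor2u/d^2\rfloor$ satisfies $t>2u/d^2-1\ge2u(d^{-2}-1)$, so it makes the right side less than $1/u$. This proves the first half of Kleinberg's result.

THEOREM 1. *Let $\mathbf N$ be $\mathbf{TR}$-uniform with enrichment degree $d>0$. For every $t\ge1$,*

$$e(t,\mathbf{TR})\ge1-\frac{2(1-d^2)}{d^2t}>1-\frac2{d^2t}.$$

*For every $u\ge1/2$, the least $t$ such that $e(t,\mathbf{TR})>1-1/u$ is at most $2u/d^2$.*

For $0<u<1/2$ there is nothing to estimate, since accuracy is never below $-1$. We turn to the test sets.

DEFINITION. A pair $\mathbf C=\langle C_1,C_2\rangle$ of nonempty subsets of $F$ is $\mathbf N$-*indiscernible* from $\mathbf{TR}$ if, for each $j$:

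(a) $r(S,C_j)=r(S,TR_j)$ for every $S\in\mathbf N$;

(b) for every cell $\mathbf K$, the function $f_{\mathbf K}$ has the same distribution at a random point of $C_j$ as at a random point of $TR_j$.

THEOREM 2. *Let $\mathbf N$ be $\mathbf{TR}$-uniform and enriched, and let $\mathbf C$ be $\mathbf N$-indiscernible from $\mathbf{TR}$. Then $e(t,\mathbf C)=e(t,\mathbf{TR})$ for every $t\ge1$.*

PROOF. Take $p,q\in TR_j\cup C_j$. Each $f_{\mathbf K}$ is constant on $TR_j$ by uniformity, and so has the same constant value on $C_j$ by (b). In every cell, then, as many sets contain $p$ as contain $q$. Matching them up gives a permutation $\pi$ of $\mathbf N$ which preserves cells and satisfies $\chi_S(p)=\chi_{\pi S}(q)$. Hence $X(p,S)=X(q,\pi S)$.

The samples $(S_k)$ and $(\pi S_k)$ have the same distribution, so $P(p\in M)=P(q\in M)$. This common probability is the expectation of both $r(M,TR_j)$ and $r(M,C_j)$. □

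This completes the proof of the main result. The rest of the paper is supplementary.

The same permutation works for any fixed rule which sees a point only through its membership in the sampled sets and their ratings. In particular it covers the "type-U" models of [8], which compare the fraction of sampled sets containing the point with a fixed threshold.

Theorem 3 of [8] is worded for type-U models and two arbitrary indiscernible pairs. Our argument gives it when $\mathbf N$ is uniform for one of the pairs, and some such restriction is necessary. For example, let

$$TR_1=\{0\},\qquad TR_2=\{7\},\qquad \mathbf N=\{\{0,1,2,4,5\},\{0,1,6\}\}.$$

The threshold of [8] is $1/2$, so for $t=2$ the type-U model is the union of the sampled sets. The pairs $\langle\{1,2,3\},\{7\}\rangle$ and $\langle\{4,5,6\},\{7\}\rangle$ are indiscernible from one another, yet their expected accuracies are $7/12$ and $3/4$.

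The rate $1/t$ in Theorem 1 is that of [8], and a standard stronger tool improves it. Hoeffding's inequality [4] states that if $Z_1,\dots,Z_t$ are independent, have mean zero and each lie in an interval of length $L$, then $P(\sum Z_k\ge s)\le\exp(-2s^2/(tL^2))$ for $s>0$. Conditionally on the cells of the $S_k$, it applies to $Z_k=-y(q)v_{S_k}(q)$ with $L=2/d$ and $s=t$. Under the hypotheses of Theorem 1 this gives $1-e(t,\mathbf{TR})\le2\exp(-d^2t/2)$. We claim no novelty for this remark.

Finally, suppose that there are $m\ge2$ classes. Define cells, uniformity and indiscernibility using all $m$ ratings. For each ordered pair $i\ne j$, let $\mathbf N_{ij}$ be a nonempty collection on which $r_i\neq r_j$, and let $X_{ij}$ be $X$ with $(r_i,r_j)$ in place of $(r_1,r_2)$. Draw $t$ members from each collection, all draws being independent. Let $k_i(q)$ be the average of the $(m-1)t$ scores $X_{ij}(q,S)$ with $j\ne i$. As in [8], assign $q$ to the least $i$ which maximizes $k_i(q)$.

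THEOREM 3. *Let $d>0$ and $0\le n<1$. Suppose that each $\mathbf N_{ij}$ is $\mathbf{TR}$-uniform, and that its members satisfy $|r_i-r_j|\ge d$ and the neutrality condition $(r_l-r_j)/(r_i-r_j)\le n$ for $l\ne i,j$. Then the expected misclassified fraction of each $TR_l$ is at most*

$$\frac1{2(1-n)^2d^2t}.$$

*The expected fraction is the same for $C_l$ whenever $\mathbf C$ is indiscernible from $\mathbf{TR}$ with respect to every $\mathbf N_{ij}$.*

PROOF. Fix $l$, and let $\|\cdot\|^2$ now denote the mean square over $TR_l$. On that set,

$$X_{ij}(\cdot,S)=\left(2\,\frac{r_l-r_j}{r_i-r_j}-1\right)+2\,\frac{\chi_S-r_l}{r_i-r_j}.$$

The first term is $1$ if $i=l$ and at most $2n-1$ otherwise. Call the second term the residual. As in Lemma 1, the residuals sum to $0$ over $\mathbf N_{ij}$, and each has squared norm $4r_l(1-r_l)/(r_i-r_j)^2\le d^{-2}$.

Let $R_i$ be the average of the residuals entering $k_i$. At a misclassified point, $R_i-R_l\ge2(1-n)$ for some $i\ne l$. The misclassified fraction is therefore at most

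$$\frac1{4(1-n)^2}\sum_{i\ne l}\|R_i-R_l\|^2.$$

Expanding as in (3) gives $E\|R_i-R_l\|^2\le2/((m-1)td^2)$, and the bound follows. For $C_l$, apply the permutation of Theorem 2 within each $\mathbf N_{ij}$. □

**4. A geometric view of the proof.** Return to two classes, and regard each score $X(\cdot,S)$ as a point in our space of vectors. Enrichment places all these points in the ball of radius $\sqrt{2(d^{-2}-1)}$ about the perfect classifier $y$. Uniformity makes $y$ their centroid. Theorem 1 then says that the centroid of a random sample is close to the centroid of the whole collection. In the example of Section 2, the three points form an equilateral triangle centered at $y$.

Only the position of the centroid matters, and (2) is strictly weaker than uniformity. Take $TR_1=\{1,\dots,5\}$, $TR_2=\{6\}$ and

$$\mathbf N=\{\{1\},\{2\},\{3,4\},\{3,5\},\{4,5\}\}.$$

For each $q\in TR_1$ we have $\sum_S\chi_S(q)/|S|=1$, and all residuals vanish at the point $6$. So (2) holds, and with it the bound of Theorem 1. However, $X(1,\cdot)$ takes the values $9$ and $-1$, while $X(3,\cdot)$ takes the values $4$ and $-1$. The duality theorem would force these two variables to have the same distribution, so its conclusion fails here.

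If the centroid misses $y$, let $b$ be the average of the $v_S$ over $\mathbf N$. Each off-diagonal term in (3) now has expectation $\|b\|^2$. Thus every enriched collection, uniform or not, satisfies

$$1-e(t,\mathbf{TR})\le\|b\|^2+\frac{2(1-d^2)}{d^2t}.$$

The same inequality holds on any test pair satisfying condition (a) alone, provided that $b$ and the norm are computed on that pair. The first term measures the collection's departure from the ideal. The second is the cost of sampling from it.
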